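# Noise shaping in spatially invariant Kalman filters: how much localization survives an uncertain noise level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman gain of a spatially invariant system can be made completely decentralized by matching the spatial correlation of the noise to the dynamics. Matching is tuned to one noise-to-signal ratio. We ask how fast a spatial decay of the gain can be guaranteed, by any rational noise spectra, when this ratio is known only to relative accuracy $\varepsilon$. We solve this problem exactly for scalar plants on the real line with full noisy state measurements and a nonconstant damping rate. If some spatial frequency is neutrally stable, the best decay rate is finite and asymptotic to an explicit constant times $\sqrt{\log(1/\varepsilon)}$. For diffusion and its higher-order analogues we give a formula valid for every $\varepsilon\in(0,1)$. If no mode grows and the norm of the nominal gain is capped at any value above that of the matched gain, the best rate has exact order $\log\log(1/\varepsilon)$. Finally, when the damping rate has only real zeros, arbitrarily fast decay is possible at two noise levels simultaneously, while three levels are asymptotically as restrictive as the interval they span.

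## I. Introduction

In a large array of sensors, the spatial decay of the Kalman gain indicates how strongly a site relies on distant measurements. Exponential decay of optimal gains for spatially invariant systems goes back to Bamieh, Paganini and Dahleh [2]. Related estimates and near-optimal local controllers are available on general networks [3], [4].

Arbelaiz, Bamieh, Hosoi and Jadbabaie [1] studied how the decay rate depends on the noise. They tracked the singularities of the gain along a *Branch Point Locus* (BPL) and computed the rate for even-order derivatives under white noise. They also gave a *matching condition* on the noise spectra under which the gain is a multiple of the identity, so that the rate is infinite. Similar conditions hold for wave equations [5], [6]. McCurdy, Collins and Jensen [7] characterize complete decentralization of circulant regulators and list its robustness as future work.

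These results suggest designing the noise correlations in order to localize the filter. However, the matching condition is an identity involving the noise intensities, which are seldom known exactly when the sensors are built. This leads to our question: *if the correlations must be chosen before the noise level is known, how large a decay rate can they guarantee?* To our knowledge, neither a limit valid for all noise spectra nor an optimal design has been given.

Our starting point is that the BPL is a root locus whose gain is the noise level. Keeping it out of a strip is therefore a gain margin problem, and we borrow Tannenbaum's method of conformal mapping [8], [9]. We also take logarithms of zero-free functions, as in the design of stable controllers [10]. The additional difficulty is that a spectrum must be positive on the real axis, which lies *inside* the strip. This constraint produces the logarithmic laws below. For three noise levels we use the modular function in the manner of Hurwitz and Nehari [11]. The contrast between two and three levels parallels that in simultaneous stabilization [12], [13].

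**Main Contributions.** For the plants of [1] with nonconstant damping rate:

1. We determine the best decay rate that can be guaranteed on an interval of noise levels. It is finite exactly when some frequency is neutrally stable, and we find its sharp asymptotics in that case.
2. For plants without growing modes, we prove upper and lower bounds of order $\log\log(1/\varepsilon)$ when the nominal gain is capped above its matched value.
3. For damping rates with only real zeros, we show that the obstruction appears at exactly three noise levels.

**Paper Structure.** Section II collects analytic tools, with proofs in the Appendix. Section III states the problem and summarizes the answers. Sections IV–VI prove the three contributions. Section VII treats examples, and Section VIII concludes.

## II. Mathematical Preliminaries

*a) Notation.* The complex spatial frequency is $\lambda=\xi+i\eta$. We write $S_\theta=\{|\eta|<\theta\}$, $\mathbb D$ for the open unit disc, and

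$$\chi_\theta(\lambda)=\cosh\frac{\pi\lambda}{2\theta}.$$

A function is *symmetric* if $f(-\lambda)=f(\lambda)$ and $f(\bar\lambda)=\overline{f(\lambda)}$. Constants $C$ may change from line to line.

*b) Functions on a strip.* For a nonzero real even polynomial $d$, define the Blaschke product

$$W(\lambda)=W_{d,\theta}(\lambda)=\prod_{z\in S_\theta:\ d(z)=0}\frac{\sinh\big(\frac{\pi}{4\theta}(\lambda-z)\big)}{\cosh\big(\frac{\pi}{4\theta}(\lambda-\bar z)\big)},$$

with zeros repeated according to multiplicity. Each factor maps $S_\theta$ conformally onto $\mathbb D$. The function $W^2$ is symmetric, is nonnegative on $\mathbb R$, and tends to $1$ as $|\xi|\to\infty$. On $\mathbb R$, set $\gamma_\theta=2\log|W/d|$, a smooth even function.

**Lemma II.1 (Factorization).** *Let $\phi:S_\theta\to\mathbb D$ be holomorphic, symmetric and nonnegative on $\mathbb R$. Suppose its zeros, with multiplicity, are those of $d^2$ in $S_\theta$. Then $\phi=W^2e^{-h}$, where $h$ is holomorphic and symmetric, $\Re h\ge0$, and*

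$$h(\xi)\le h(0)\chi_\theta(\xi),\qquad |h(\xi+i\eta)|\le3h(\xi)\quad\text{for }|\eta|\le\theta/2. \tag{1}$$

**Lemma II.2 (Wide strips).** *For fixed $d$, all large $\theta$ and all real $\xi$,*

$$\gamma_\theta(0)=-2\deg d\,\log\theta+O(1),\qquad|\gamma_\theta(\xi)-\gamma_\theta(0)|\le C\xi^2/\theta^2 .$$

**Lemma II.3 (Rational approximation).** *Let $Y$ be holomorphic and symmetric on $S_\theta$, and let it tend uniformly to a finite limit as $|\xi|\to\infty$. For $\theta'<\theta$, it is a uniform limit on $\overline{S_{\theta'}}$ of symmetric rational functions that agree with $Y$ at $0$.*

*c) A band-limited kernel.* Fix a real even Schwartz function $k$ whose transform $\int k(\xi)e^{-is\xi}d\xi$ equals $1$ for $|s|\le1$ and vanishes for $|s|\ge2$. Put $k_\tau(\xi)=\tau k(\tau\xi)$. This function is entire. For fixed $\tau$, each Schwartz seminorm of $k_\tau(\cdot+i\eta)$ is at most $Ce^{C|\eta|}$. Its higher moments vanish, so a contour shift gives

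$$\int(-t)^m k_\tau(t+i\eta)\,dt=(i\eta)^m,\qquad m=0,1,2,\dots \tag{2}$$

*d) The modular function.* We use the following classical facts [11]. The function

$$\mathsf m(w)=16w\prod_{j\ge1}\Big(\frac{1+w^{2j}}{1+w^{2j-1}}\Big)^8$$

is a covering map from $\mathbb D\setminus\{0\}$ onto $\mathbb C\setminus\{0,1\}$. It maps $[0,1)$ increasingly onto itself. The inverse $\mathsf q$ of this restriction is holomorphic near $[0,1)$, and $\mathsf q(g)=g/16+O(g^2)$.

## III. Problem Formulation & Main Results

### A. The plant

As in [1], consider real scalar fields on the line satisfying

$$\partial_t\psi=\mathcal A\psi+\mathcal Bw,\qquad y=\psi+\mathcal Gv.$$

Here $w,v$ are independent white noises, and $\mathcal A$ is a constant-coefficient differential operator generating a $C_0$-semigroup. The symbols of $\mathcal B$ and $\mathcal G$ are proper rational functions with no zeros and no real poles.

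The *damping rate* $p(\xi)=-\Re\hat{\mathcal A}_\xi$ is a real even polynomial that is bounded below. Throughout, we assume $\deg p=2n\ge2$. For constant $p$, white noise already gives a constant gain. Write

$$|\hat{\mathcal B}_\xi|^2/|\hat{\mathcal G}_\xi|^2=Q(\xi)/r,\qquad Q(0)=1 .$$

We call $r>0$ the *noise level* and $Q$ the *shape*. In the examples of [1], $r=\sigma_v^2/\sigma_w^2$. By spectral factorization, the possible shapes are exactly the symmetric rational functions that are finite and positive on $\mathbb R$ and equal $1$ at the origin.

The steady-state Kalman gain has symbol [1, Sec. III]

$$\hat{\mathcal L}_{Q,r}=-p+\sqrt{p^2+Q/r}.$$

Its *decay rate* $\theta(Q,r)\in(0,\infty]$ is the largest $\theta$ for which this symbol extends holomorphically to $S_\theta$. This is the Paley–Wiener rate studied in [1], where the variable $z=i\lambda$ is used.

### B. The design problem

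For a set $E$ of noise levels, define

$$\theta(Q,E)=\inf_{r\in E}\theta(Q,r),\qquad\theta^*(E)=\sup_Q\theta(Q,E).$$

Thus the shape is fixed in advance, and the filter is optimal for the level that actually occurs. Fix a nominal level $r_0$. For $0<\varepsilon<1$, put

$$I_\varepsilon=[r_0(1-\varepsilon),r_0(1+\varepsilon)],\qquad M=\operatorname{arcosh}(1/\varepsilon),$$

$$\mu_0=\sqrt{p(0)^2+1/r_0},\qquad\ell=\mu_0-p(0).$$

Every shape has $\hat{\mathcal L}_{Q,r_0}(0)=\ell$. If $p\ge0$, the matched shape $Q=r_0\ell(\ell+2p)$ of [1] gives $\hat{\mathcal L}_{Q,r_0}\equiv\ell$.

### C. Main Results

The results are most explicit for $p=a\lambda^{2n}$ with $a>0$. Let $l_*=(2a\sqrt{r_0})^{1/(2n)}$ be the information lengthscale of [1].

**Theorem (monomial case).** *Let $s>0$ solve $2n(s+\sinh s)=M$. Then*

$$\theta^*(I_\varepsilon)=\frac{\pi}{4l_*}\Big(\frac8\varepsilon\Big)^{\frac1{4n}}e^{-\sinh^2(s/2)}. \tag{3}$$

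*As $\varepsilon\to0$, this has order $\sqrt{\log(1/\varepsilon)}$. Its leading term is unchanged if $I_\varepsilon$ is replaced by its endpoints and one interior point. If the nominal gain must have norm at most a fixed $K>\ell$, the best rate has order $\log\log(1/\varepsilon)$.*

The general statements are Theorems IV.2, IV.4, V.1 and VI.1.

## IV. The Best Decay Rate on an Interval of Noise Levels

Let $\mathscr D$ be the finite set of real even polynomials $d$ such that $p/d$ is a polynomial with no real zeros and with value $1$ at the origin. The choice of $d$ records which zeros of $p$ the shape leaves uncancelled. If all zeros of $p$ are real, then $\mathscr D=\{p\}$.

For $d\in\mathscr D$, define

$$U=U(d,\theta)=\lim_{\xi\to0}\Big[\operatorname{arcosh}\frac{\mu_0^2}{\varepsilon p(\xi)^2}+2\log|W(\xi)|\Big].$$

Since $\operatorname{arcosh}t=\log2t+O(t^{-2})$,

$$U=M+\log\mu_0^2+\gamma_\theta(0)+\rho, \tag{4}$$

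where $\rho=O(\varepsilon^2)$ does not depend on $\theta$.

The map

$$J(w)=r_0\Big(\frac\varepsilon2\big(w+w^{-1}\big)-1\Big)$$

takes $\mathbb D$ conformally onto the complement of $-I_\varepsilon$ in the Riemann sphere. It takes $[0,e^{-M})$ onto $(0,\infty]$.

### A. An exact test

**Lemma IV.1 (The BPL as a gain margin problem).** *Let $0<\theta<\infty$ and $\theta(Q,I_\varepsilon)\ge\theta$. Then there are $d\in\mathscr D$ and a function $h$ as in Lemma II.1 such that $h(0)=U$ and, at real points where $p\ne0$,*

$$h=V+2\log|W|,\qquad V:=\operatorname{arcosh}\frac{p^2+Q/r_0}{\varepsilon p^2}>M. \tag{5}$$

*Proof.* Put $X=Q/p^2$. For each $r\in I_\varepsilon$,

$$X+r=r\big(1+\hat{\mathcal L}_{Q,r}/p\big)^2$$

is the square of a meromorphic function on $S_\theta$. Its zeros and poles there have even order.

We claim that $X$ omits $-I_\varepsilon$ on $S_\theta$. This is clear if $X$ is constant, because it is then positive. Suppose $X$ is nonconstant and takes a value in $-I_\varepsilon$. By the open mapping theorem, it takes infinitely many such values. Each is a critical value, which is impossible for a rational function.

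The function $Q$ has no poles in $S_\theta$ and no real zeros. Hence the poles of $X$ in $S_\theta$ are, with multiplicity, the zeros of $d^2$ for some $d\in\mathscr D$. Apply Lemma II.1 to $\phi=J^{-1}\circ X$. On $\mathbb R$ we have $\phi=e^{-V}$, and $Q>0$ gives $V>M$. Finally, $Q(0)=1$ gives $h(0)=U$. ∎

**Theorem IV.2 (Optimal guaranteed decay rate).** *For $0<\varepsilon<1$, the rate $\theta^*(I_\varepsilon)$ is the supremum of the $\theta>0$ for which some $d\in\mathscr D$ satisfies*

$$U(d,\theta)\cosh\frac{\pi\xi}{2\theta}>M+2\log|W_{d,\theta}(\xi)|\qquad\text{for all }\xi\in\mathbb R. \tag{6}$$

*It is finite if and only if $p$ has a real zero.*

*Proof.* If $\theta(Q,I_\varepsilon)\ge\theta$, then (5) and (1) give (6). Conversely, assume (6) and fix $\theta'<\theta$. We construct a shape with $\theta(Q,I_\varepsilon)\ge\theta'$.

*Step 1: a meromorphic design.* The right side of (6) tends to $M>0$ at infinity, so $U>0$. For $\delta>0$, put

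$$h=\frac{U(1+\delta)}{\delta+1/\chi_\theta}.$$

Since $\Re\chi_\theta>0$ on $S_\theta$, also $\Re h>0$ there. Moreover, $h(0)=U$, the function $h(\xi)$ increases with $|\xi|$, and $h$ has a finite uniform limit at the ends of the strip.

Choose $\xi_0>0$ with $U\chi_\theta(\xi_0)>M$. On $[-\xi_0,\xi_0]$, the gap in (6) has a positive minimum, and $h\to U\chi_\theta$ uniformly as $\delta\to0$. For small $\delta$, it follows that $h(\xi_0)>M$ and that $h>M+2\log|W|$ on this interval. The last inequality extends to $\mathbb R$ by monotonicity and $|W|<1$.

Thus $X_0=J(W^2e^{-h})$ omits $-I_\varepsilon$, takes values in $(0,\infty]$ on $\mathbb R$, and has a finite positive limit at infinity. Its poles are the zeros of $d^2$ in $S_\theta$. The identity $h(0)=U$ says that $(p^2X_0)(0)=1$.

*Step 2: a rational design.* By compactness, $X_0$ stays a positive distance from $-I_\varepsilon$ on $\overline{S_{\theta'}}$, and $\inf_{\mathbb R}X_0>0$. Write $X_0$ as the sum of its principal parts and a holomorphic remainder. Approximate the remainder by Lemma II.3.

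A sufficiently close approximation gives a symmetric rational $X$ that is positive on $\mathbb R$, omits $-I_\varepsilon$ on $S_{\theta'}$, has the same principal parts there, and satisfies $(p^2X)(0)=1$. Then $Q=p^2X$ is a shape. For $r\in I_\varepsilon$, the function $Q+rp^2=p^2(X+r)$ is holomorphic on $S_{\theta'}$ and has only zeros of even order. It therefore has a holomorphic square root, and $\theta(Q,I_\varepsilon)\ge\theta'$.

*Step 3: finiteness.* If $p$ has a real zero, every $d\in\mathscr D$ is nonconstant. By (4) and Lemma II.2, $U<0$ for all large $\theta$, so (6) fails. If $p$ has no real zero, the shape $p^2/p(0)^2$ makes the gain a polynomial at every level. ∎

**Corollary IV.3 (Monomials).** *Formula (3) holds for $p=a\lambda^{2n}$.*

*Proof.* Here $W=\tanh^{2n}(\pi\lambda/4\theta)$ and

$$U=\log\Big[\frac8\varepsilon\Big(\frac{\pi}{4\theta l_*}\Big)^{4n}\Big].$$

Substitute $\tanh^2(\pi\xi/4\theta)=e^{-s}$, so that $\chi_\theta(\xi)=\coth(s/2)$. Condition (6) becomes

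$$U>\max_{s>0}\,(M-2ns)\tanh(s/2).$$

The maximum occurs where $M-2ns=2n\sinh s$, and it equals $4n\sinh^2(s/2)$. Solving for $\theta$ gives (3). ∎

### B. Small uncertainty

**Theorem IV.4 (Square-root logarithmic law).** *Suppose $p$ has a real zero. Let*

$$\beta_d=\sup_{\xi\ne0}\frac1{\xi^2}\log\frac{d(\xi)^2}{\mu_0^2},\qquad\beta=\min_{d\in\mathscr D}\beta_d .$$

*Then $0<\beta<\infty$ and, as $\varepsilon\to0$,*

$$\theta^*(I_\varepsilon)\sim\pi\sqrt{\frac{\log(1/\varepsilon)}{8\beta}}. \tag{7}$$

*Proof.* Each $d$ is nonconstant and has $d(0)^2=p(0)^2<\mu_0^2$. Hence $0<\beta_d<\infty$. By (4), condition (6) is equivalent to

$$U(\chi_\theta(\xi)-1)-\gamma_\theta(\xi)+\gamma_\theta(0)>\log\frac{d(\xi)^2}{\mu_0^2}-\rho. \tag{8}$$

*Lower bound.* Take $d$ with $\beta_d=\beta$, fix $\beta<\beta_1<\beta_2$, and let $\theta^2=\pi^2\log(1/\varepsilon)/(8\beta_2)$. Then $U\sim\log(1/\varepsilon)$. We have $\chi_\theta(\xi)-1\ge\pi^2\xi^2/(8\theta^2)$. By Lemma II.2, for small $\varepsilon$ the left side of (8) is therefore at least $\beta_1\xi^2$ for all $\xi$.

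The function $\beta_1\xi^2-\log(d^2/\mu_0^2)$ has a positive minimum, while $\rho\to0$. Thus (8) holds for small $\varepsilon$. Now let $\beta_2\downarrow\beta$.

*Upper bound.* Suppose (8) holds along a sequence with $\varepsilon\to0$ and $\theta\to\infty$. We may assume that $d$ is fixed. By (4) and Lemma II.2, $U\le\log(1/\varepsilon)+O(1)$. For each fixed $\xi\ne0$, inequality (8) then gives

$$\liminf\frac{\pi^2\log(1/\varepsilon)}{8\theta^2}\ge\frac1{\xi^2}\log\frac{d(\xi)^2}{\mu_0^2}.$$

The supremum of the right side is $\beta_d\ge\beta$. ∎

## V. Kalman Gains of Bounded Norm

Section IV places no limit on the size of the gain. Its operator norm on $L^2(\mathbb R)$ at the nominal level is $\sup_{\mathbb R}\hat{\mathcal L}_{Q,r_0}\ge\ell$. Let $\theta_K^*(I_\varepsilon)$ be the supremum of $\theta(Q,I_\varepsilon)$ over shapes for which this norm is at most $K$. The next result also covers exponentially stable plants.

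**Theorem V.1 (Double logarithmic law).** *Suppose $p\ge0$ on $\mathbb R$ and $K>\ell$. There are $c_1,c_2>0$, depending only on $p,r_0,K$, such that for all small $\varepsilon$,*

$$c_1\log\log(1/\varepsilon)\le\theta_K^*(I_\varepsilon)\le c_2\log\log(1/\varepsilon).$$

*Proof of the upper bound.* Let $Q$ satisfy the norm constraint, and let $\theta\le\theta(Q,I_\varepsilon)$ be finite. We may assume that $\theta$ exceeds any fixed constant. Take $d,h$ from Lemma IV.1. Since $\mathscr D$ is finite, constants may depend on $d$.

The function $\Psi=2\log(1+K/p)$ is integrable on $\mathbb R$. The constraint reads $p^2+Q/r_0\le(p+K)^2$, so

$$0<V-M\le\Psi+O(\varepsilon^2),\qquad0\le h\le M+1+\Psi\quad\text{on }\mathbb R. \tag{9}$$

Set

$$H(\lambda)=\big(h(\lambda)-M-\gamma_\theta(0)\big)e^{-\lambda^2/\theta^2}.$$

By (5), on the real axis

$$H(\xi)=\big(\log d(\xi)^2+V(\xi)-M+\gamma_\theta(\xi)-\gamma_\theta(0)\big)e^{-\xi^2/\theta^2}. \tag{10}$$

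*Step 1: $H$ varies by a fixed amount over a fixed distance.* By (4), $H(0)=\log\mu_0^2+O(\varepsilon^2)$. As $\xi\to\infty$, we have $\Psi(\xi)\to0$. Also, either $d(\xi)^2\to\infty$ or $d^2\equiv p(0)^2<\mu_0^2$. We can therefore fix $\xi_1$ with $p(\xi_1)\ne0$ such that

$$\log\mu_0^2\notin\big[\log d(\xi_1)^2,\ \log d(\xi_1)^2+\Psi(\xi_1)\big].$$

By (9), (10) and Lemma II.2, there is a fixed $\delta>0$ with $|H(\xi_1)-H(0)|\ge3\delta$ for small $\varepsilon$ and large $\theta$.

*Step 2: smoothing removes this variation.* The same estimates give

$$|H|\le\Phi:=|\log d^2|+\Psi+C\quad\text{on }\mathbb R.$$

The function $\Phi$ is locally integrable, grows at most logarithmically, and is independent of $Q,\varepsilon,\theta$. For $0<\tau\le1/2$,

$$|(H*k_\tau)(\xi_1)-(H*k_\tau)(0)|\le C\int\frac{\tau^2\Phi(\xi)}{(1+\tau|\xi|)^2}\,d\xi\le C\tau\log(1/\tau).$$

Fix $\tau$ so that this is at most $\delta$. By Step 1, $\|H-H*k_\tau\|_\infty\ge\delta$.

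*Step 3: analyticity limits the effect of smoothing.* By (1), (9) and Lemma II.2,

$$\int|H(\xi\pm i\theta/2)|\,d\xi\le C\theta(M+\log\theta).$$

The function $h$ is bounded on $\overline{S_{\theta/2}}$, so the Gaussian factor permits a contour shift. The Fourier transform of $H$ at $s$ thus has modulus at most $C\theta(M+\log\theta)e^{-\theta|s|/2}$. Integrating over $|s|\ge\tau$ yields

$$\delta\le\|H-H*k_\tau\|_\infty\le C(M+\log\theta)e^{-\tau\theta/2}.$$

Hence $\theta\le(2/\tau)\log M+O(1)$. Since $M\sim\log(1/\varepsilon)$, the upper bound follows. ∎

*Proof of the lower bound.* For the matched design, $p+\hat{\mathcal L}=p+\ell$. We remove the complex zeros of this polynomial by smoothing its logarithm.

*Step 1: an entire gain close to the matched one.* Put $f_0=\log(p+\ell)$ and $j=2n+2$. For $\tau\ge1$, define

$$f_1=f_0*k_\tau,\qquad f=f_1+\big(f_0(0)-f_1(0)\big)\Big(\frac{\sin\lambda}\lambda\Big)^j,\qquad L_0=e^f-p.$$

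These functions are entire and symmetric, and $L_0(0)=\ell$.

We have $|f_0^{(j)}(\xi)|\le C(1+|\xi|)^{-j}$. The Taylor remainder of order $j$ for $f_0(\xi-t)$ about $\xi$ is therefore at most $C|t|^j(1+|t|)^j(1+|\xi|)^{-j}$. Inserting this expansion in the convolution and using (2) gives

$$|f(\xi)-f_0(\xi)|\le C\tau^{-j}(1+|\xi|)^{-j}.$$

Since $L_0-\ell=(p+\ell)(e^{f-f_0}-1)$, we can fix $\tau$ so large that

$$\ell/2\le L_0\le(K+\ell)/2\quad\text{on }\mathbb R.$$

In any fixed strip, the same expansion gives, as $|\xi|\to\infty$,

$$f(\xi+i\eta)=\sum_{m<j}f_0^{(m)}(\xi)\frac{(i\eta)^m}{m!}+O(|\xi|^{-j})=f_0(\xi+i\eta)+O(|\xi|^{-j}).$$

Thus $L_0\to\ell$ uniformly at the ends of every strip.

*Step 2: growth away from the real axis.* Since $f_0'$ is bounded on $\mathbb R$, we have $|f'(\xi+i\eta)|\le Ce^{C|\eta|}$. Also,

$$|p(\xi+i\eta)|\le C(1+|\eta|)^{2n}\big(p(\xi)+\ell/2\big)\le C(1+|\eta|)^{2n}e^{f(\xi)}.$$

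Integrate $f'$ vertically. It follows that $|e^f|$ is bounded away from zero on each strip, and that

$$|pe^{-f}|^2\le\exp\big(C_1e^{C_1|\eta|}\big)$$

for a constant $C_1$ independent of $\varepsilon$. Define $\theta$ by $\exp(C_1e^{C_1\theta})=1/(8\varepsilon)$. Then $\theta=C_1^{-1}\log\log(1/\varepsilon)+O(1)$.

*Step 3: a rational design.* By Lemma II.3, choose a symmetric rational $L$ with $L(0)=\ell$, with $0<L\le K$ on $\mathbb R$, and with $|L-L_0|\le|e^f|/2$ on $S_\theta$. On this strip, $\mu=p+L$ is holomorphic and zero-free, and

$$|\mu|^2\ge|e^f|^2/4\ge2\varepsilon|p|^2.$$

Now $Q=r_0L(L+2p)$ is a shape with nominal gain $L$. For $r\in I_\varepsilon$, the function

$$Q+rp^2=r_0\mu^2+(r-r_0)p^2$$

has no zeros or poles in $S_\theta$. Hence $\theta(Q,I_\varepsilon)\ge\theta$. ∎

## VI. Finitely Many Noise Levels

On a finite set of levels, the BPL may enter the strip, provided its points meet in pairs at each prescribed level. Matching does this at one level. We show how far that mechanism extends, with no constraint on the norm of the gain.

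**Theorem VI.1 (Two levels versus three).** *Suppose all zeros of $p$ are real.*

*(i) For $r_1<r_2$, we have $\theta^*(\{r_1,r_2\})=\infty$, although no shape has an infinite rate at both levels.*

*(ii) For $r_1<r_2<r_3$, we have $\theta^*(\{r_1,r_2,r_3\})<\infty$. If $r_1=r_0(1-\varepsilon)$ and $r_3=r_0(1+\varepsilon)$, this rate has the asymptotics (7), uniformly in $r_2$.*

*Proof.* Write $m_j=\sqrt{Q+r_jp^2}$. On $\mathbb R$ we have $m_j>\sqrt{r_j}\,|p|$. Moreover,

$$(m_j-m_i)(m_j+m_i)=(r_j-r_i)p^2.$$

Since $p$ has only real zeros, for $i\ne j$ the sum $m_i+m_j$ is zero-free on any strip to which both terms extend.

*(i)* If both rates were infinite, $m_1$ and $m_2$ would be entire with rational squares, hence polynomials. Their sum would be a zero-free polynomial that is unbounded on $\mathbb R$, which is impossible.

Given $\theta>0$, put

$$F=\tfrac12\Big(\sqrt{1+r_1p(0)^2}+\sqrt{1+r_2p(0)^2}\Big)\big(1+\lambda^2/\theta^2\big)^N.$$

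The inequality $F>\frac12(\sqrt{r_1}+\sqrt{r_2})|p|$ holds in a real neighborhood of $0$ that is independent of $N$. For a large integer $N$, it therefore holds on all of $\mathbb R$. Define

$$m_1=F-\frac{(r_2-r_1)p^2}{4F},\qquad m_2=F+\frac{(r_2-r_1)p^2}{4F}.$$

Then $Q:=m_1^2-r_1p^2=m_2^2-r_2p^2$ satisfies $Q(0)=1$. The inequality for $F$ gives $m_1>\sqrt{r_1}|p|$ on $\mathbb R$, so $Q$ is a shape. Both $m_j$ are holomorphic on $S_\theta$, as required.

*(ii)* Write the extreme levels as $r_0(1\mp\varepsilon)$. Suppose all three $m_j$ extend to $S_\theta$, and put

$$g=\frac{m_3-m_1}{m_3+m_2}=\frac{2\varepsilon r_0p^2}{(m_3+m_1)(m_3+m_2)}.$$

This function is holomorphic and has exactly the zeros of $p^2$. It omits $1$, because $1-g=(m_1+m_2)/(m_3+m_2)$. On $\mathbb R$,

$$0\le g<g_1:=\frac{\sqrt{r_3}-\sqrt{r_1}}{\sqrt{r_3}+\sqrt{r_2}}<1.$$

Thus $\phi=\mathsf q\circ g$ is holomorphic near $\mathbb R$. The upper and lower halves of $S_\theta$ are simply connected, and $g$ omits $0$ and $1$ on each. Lifting through the covering $\mathsf m$ extends $\phi$ to a map $S_\theta\to\mathbb D$ with no additional zeros. The extension is symmetric by the identity theorem.

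Apply Lemma II.1 with $d=p$. Since $\phi<\mathsf q(g_1)$ on $\mathbb R$, inequality (6) holds with $M,U$ replaced by

$$M'=-\log\mathsf q(g_1),\qquad U'=\gamma_\theta(0)-\lim_{\xi\to0}\log\frac{\mathsf q(g(\xi))}{p(\xi)^2}.$$

The last limit is independent of $Q$ and $\theta$, because $m_j(0)^2=1+r_jp(0)^2$. As $U'=h(0)\ge0$, Lemma II.2 bounds $\theta$ uniformly over all shapes.

For the asymptotics, use $\mathsf q(g)=g/16+O(g^2)$. Uniformly in $r_2$,

$$M'=\log(32/\varepsilon)+O(\varepsilon),\qquad U'=M'+\log\mu_0^2+\gamma_\theta(0)+O(\varepsilon).$$

Hence (8) holds with $U'$ and an error $O(\varepsilon)$ in place of $\rho$. The proof of the upper bound in Theorem IV.4 applies unchanged. The lower bound follows from $\{r_1,r_2,r_3\}\subset I_\varepsilon$. ∎

## VII. Case Studies

### A. Diffusion on the real line

Let $p=\kappa\lambda^2$ and $\Lambda=l_*\lambda$. White noise guarantees the rate $(1+\varepsilon)^{-1/4}/l_*$ by [1, Sec. V]. The matched shape is $Q=1+\Lambda^2$. At level $r=r_0(1+t)$,

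$$Q+rp^2=(1+\Lambda^2/2)^2+t\Lambda^4/4.$$

For $t\ne0$, its zeros are simple and satisfy $\Lambda^2=-2/(1\pm\sqrt{-t})$. Therefore

$$\big(l_*\theta(Q,r)\big)^2=\begin{cases}2/(1+\sqrt{|t|}),&t<0,\\(1+t)^{-1/2}+(1+t)^{-1},&t>0.\end{cases}$$

The worst case is $t=-\varepsilon$. The table compares the guaranteed rates, in units of $1/l_*$.

| $\varepsilon$ | White noise | Matched noise | Optimum (3) |
|---|---|---|---|
| $10^{-1}$ | 0.98 | 1.23 | 2.05 |
| $10^{-2}$ | 1.00 | 1.35 | 2.83 |
| $10^{-3}$ | 1.00 | 1.39 | 3.58 |
| $10^{-6}$ | 1.00 | 1.41 | 5.51 |

Matching is thus not the best design under uncertainty. Yet even when the level is known to one part in a million, no rational shape guarantees six times the white-noise rate.

### B. Higher-order dynamics

For $p=a\lambda^{2n}$, the nominal white-noise rate in [1] is $4^{1/(4n)}\sin(\pi/4n)/l_*$. The rate $\theta^*(I_\varepsilon)$ is nonincreasing in $\varepsilon$, so letting $\varepsilon\to1$ in (3) gives

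$$\theta^*(I_\varepsilon)\ge\frac{\pi}{4l_*}\,8^{1/(4n)}.$$

For every $\varepsilon\in(0,1)$, some shape therefore guarantees more than $n$ times that white-noise rate.

The linearized Swift–Hohenberg plant of [1] has $p=(\lambda^2-l_A^{-2})^2$. This polynomial is nonnegative and has only real zeros, so all four theorems apply. The constant in (7) is

$$\beta=\sup_{\xi\ne0}\frac1{\xi^2}\log\frac{(\xi^2-l_A^{-2})^4}{l_A^{-8}+1/r_0}.$$

## VIII. Conclusion & Future Work

*Conclusion.* For scalar plants with nonconstant damping rate, we determined how far rational noise shaping can improve the decay rates of [1] over an interval of noise levels. With a neutrally stable frequency, the optimum is asymptotic to an explicit multiple of $\sqrt{\log(1/\varepsilon)}$. With no growing modes and a nominal gain capped above its matched value, it has order $\log\log(1/\varepsilon)$.

*Future Work.* Our bounds concern the decay exponent of the exact Kalman gain. They do not bound the amplitude of its tail, which can be small near matching, or the performance lost by truncating it. We also have not determined the best constants in Theorem V.1, or the order of shaping filter needed to approach (3).

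## Appendix: Proofs of the Lemmas of Section II

*Proof of Lemma II.1.* Dividing out one zero at a time, the Schwarz lemma gives $|\phi/W^2|\le1$. The quotient is zero-free, symmetric and positive on $\mathbb R$. Hence it equals $e^{-h}$ with $h$ symmetric and $\Re h\ge0$.

The odd map $w=\tanh(\pi\lambda/4\theta)$ takes $S_\theta$ conformally onto $\mathbb D$. Since $h$ is even, it is a holomorphic function of $w^2\in\mathbb D$. Harnack's inequality in that variable gives

$$h(\xi)\le h(0)\frac{1+w^2}{1-w^2}=h(0)\chi_\theta(\xi).$$

Finally, $h(\xi)$ is real. The Herglotz representation on the disc of radius $\theta$ about $\xi$ gives

$$|h(\xi+i\eta)|\le h(\xi)\frac{\theta+|\eta|}{\theta-|\eta|}.\qquad∎$$

*Proof of Lemma II.2.* Put $c=\pi/4\theta$, and let $\theta$ exceed the moduli of all zeros of $d$. Up to a constant depending only on $d$,

$$\gamma_\theta(\xi)=2\deg d\,\log c+2\sum_{d(z)=0}\Re\Big[\log\frac{\sinh c(\xi-z)}{c(\xi-z)}-\log\cosh c(\xi-\bar z)\Big].$$

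This gives the estimate at $0$. The functions $\log(\sinh w/w)$ and $\log\cosh w$ have bounded second derivatives on $|\Im w|\le\pi/4$. Thus $|\gamma_\theta''|\le C/\theta^2$, and $\gamma_\theta'(0)=0$ by evenness. ∎

*Proof of Lemma II.3.* Subtract the limit at infinity, and fix $\theta'<\theta''<\theta$. As $R\to\infty$, the functions $Y/(1+\lambda^2/R^2)$ converge to $Y$ uniformly on $\overline{S_{\theta''}}$. We may therefore assume that $Y$ is integrable on $\partial S_{\theta''}$.

Represent $Y$ by its Cauchy integral over these two lines. The kernel $(\zeta-\lambda)^{-1}$ is bounded and Lipschitz in $\zeta$, uniformly for $\lambda\in\overline{S_{\theta'}}$. Truncating the integral and taking Riemann sums gives uniform rational approximations. Average each over the two symmetries, then add a real constant, which tends to zero, to restore the value at $0$. ∎
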